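# A Degree Threshold for Convex Polynomial Cuts in Mixed 0–1 Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of convex polynomial cuts, written in the original variables, that are needed to approximate the integer hull of a mixed 0–1 program within distance $\varepsilon$. For fixed $k\ge2$ and $p\ge1$, and each small $\varepsilon$, we construct a linear problem with $k$ continuous and $p$ binary variables whose hull is given by $\Theta(\varepsilon^{-(k-1)/2})$ linear cuts. At least half as many convex polynomial cuts are needed, even if their degree may reach a constant times $\varepsilon^{-p/(2p+2)}$. With logarithmically many binary variables, the saving remains at most one half up to degree of order $\varepsilon^{-1/2}\log^{-3/2}(1/\varepsilon)$, whereas a single cut of degree $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ suffices. For an on/off ball constraint, we also show that cuts satisfying the convexity condition of Stubbs and Mehrotra save only a constant factor over linear cuts, whatever their degree.

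**AMS Subject Classification:** 90C11, 90C25, 52A27, 41A17

**Key words:** Mixed integer programming, Nonlinear cutting planes, Convex polynomials, Approximation of convex bodies, Lower bounds

## 1. Introduction

Our subject is the mixed 0–1 convex program (MICP)

$$
\left.\begin{array}{ll}
\text{minimize} & c\bullet x\\
\text{subject to} & g_i(x)\le 0,\quad i=1,\dots,l,\\
& x=(y,z),\quad y\in Y,\quad z\in\{0,1\}^p,
\end{array}\right\}\tag{1}
$$

where $Y\subset\mathbb R^k$ is a bounded box, $n=k+p$, and the functions $g_i:\mathbb R^n\to\mathbb R$ are convex. We assume that (1) is feasible. Let $B\equiv Y\times[0,1]^p$, let $C\subseteq B$ be the continuous relaxation of (1), and let $\mathcal C$ be the convex hull of its feasible set.

A *cut of degree $d$* is an inequality $f(x)\le0$, valid for $\mathcal C$, in which $f$ is a polynomial of degree at most $d$ that is convex on $B$. A family of cuts has *error at most $\varepsilon$* if every point of $C$ that satisfies it lies within Euclidean distance $\varepsilon$ of $\mathcal C$. Equivalently, the family leaves an integrality gap of at most $\varepsilon$ for every unit vector $c$. We write $m_d(\varepsilon)$ for the least number of cuts of degree $d$ in such a family.

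Stubbs and Mehrotra [14] extended the lift-and-project cuts of Balas, Ceria and Cornuéjols [2] to MICP. In [15] they went on to generate convex quadratic and convex polynomial cuts. Their motivation was the expectation that such cuts describe the projected region more accurately than linear cuts do. When $p=1$ this region is $\mathcal C$ itself. They did not quantify the gain, and their limited experiments produced no example of it.

We determine, up to logarithmic factors, how large the degree must be before a substantial gain can be guaranteed. Let $k\ge2$ be fixed and let $\varepsilon$ be small. Our main result, Theorem 6.4, constructs mixed 0–1 *linear* problems, depending on $\varepsilon$, with the following properties.

- With one binary variable, the hull is given by $M=\Theta(\varepsilon^{-(k-1)/2})$ linear cuts. Cuts of degree up to a constant times $\varepsilon^{-1/4}$ do not save a single inequality.
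- With a fixed number $p$ of binary variables, $M$ has the same order. At least $M/2$ cuts are needed up to degree a constant times $\varepsilon^{-p/(2p+2)}$.
- With $p=\lfloor\log_2(1/\varepsilon)\rfloor$ we have $M=\Theta((p\varepsilon)^{-(k-1)/2})$. At least $M/2$ cuts are needed up to degree a constant times $\varepsilon^{-1/2}\log^{-3/2}(1/\varepsilon)$. One cut of degree $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ suffices.

These bounds hold however the cuts are generated. In [15] convexity is enforced by a semidefiniteness condition on the coefficient matrices of the Hessian. Under that condition no degree is large enough: for a fixed on/off ball constraint, $\Omega(\varepsilon^{-(k-1)/2})$ such cuts are always needed (Theorem 4.1).

For linear inequalities the rate $\varepsilon^{-(k-1)/2}$ is due to Dudley [9] and to Bronshteyn and Ivanov [8]. Approximation of a convex body by *one* convex polynomial inequality was studied by Hammer [11] and Kroó [12]. For approximation of norms by one homogeneous polynomial, see the upper bounds of Barvinok [3] and Ahmadi et al. [1], and the recent lower bounds of Li [13]. Bondarenko et al. [7] treat the approximation of convex functions by convex polynomials. We know of no earlier lower bound for *systems* of convex polynomial inequalities that stays at the linear rate while the degree grows as a power of $1/\varepsilon$. A count of parameters does not give one, since the number of coefficients of a cut grows with its degree.

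Section 2 records two upper bounds for comparison, and Section 3 proves the estimate for polynomials on which the lower bounds rest. Section 4 applies it to the on/off ball. The linear problems are constructed in Section 5, and the main theorem is proved in Section 6.

### 1.1. NOTATION

We write $u\bullet v$ for the inner product, $\|u\|$ for the Euclidean norm and $\mathbb B$ for the unit ball. The $j$th coordinate vector is $\mathbf e_j$, and $\mathbf 1$ is the vector of ones. A power of two may have a negative exponent. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ in Sections 2–6 depend at most on $k$.

## 2. Upper bounds

The two propositions in this section follow from known techniques.

### 2.1. BACKGROUND: LINEAR CUTS

We use the following theorem [8, 9]. If $K\subset\mathbb R^k$ is compact and convex with diameter at most $R$, and $0<\varepsilon\le R$, then some polytope $P$ with $O((R/\varepsilon)^{(k-1)/2})$ facets satisfies $K\subseteq P\subseteq K+\varepsilon\mathbb B$.

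PROPOSITION 2.1. *If $p=1$ and $Y$ has diameter $R\ge\varepsilon$, then $m_1(\varepsilon)=O((R/\varepsilon)^{(k-1)/2})$.*

*Proof.* Let $C^0,C^1\subset\mathbb R^k$ be the sections of $C$ at $z=0$ and $z=1$. If one is empty, a cut fixing $z$ is exact. Otherwise let $h^0,h^1$ be their support functions, and take $P$ as above for $K=C^0+C^1$. For each facet normal $a$ of $P$ use the cut
$$a\bullet y\le(1-z)h^0(a)+zh^1(a).$$
If $(y,z)\in C$ satisfies these cuts, then $y+zC^0+(1-z)C^1\subseteq P\subseteq K+\varepsilon\mathbb B$. Comparing support functions shows that $y$ is within $\varepsilon$ of $(1-z)C^0+zC^1$, which is the section of $\mathcal C$ at $z$. □

### 2.2. ONE CUT OF HIGH DEGREE

Barvinok [4] used Chebyshev polynomials to gain a square root in the approximation of convex bodies. We use the same device, and integrate twice to obtain convexity.

PROPOSITION 2.2. *Let $0<\varepsilon\le R$.*

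1. *Suppose that $\ell_1,\dots,\ell_N$ are affine functions with $-R\le\ell_j\le0$ on $\mathcal C$. Then one cut of degree $O(\sqrt{R/\varepsilon}\,\log(2NR/\varepsilon))$ implies $\ell_j\le\varepsilon$ for all $j$.*
2. *If $\mathcal C$ has diameter at most $R$, then one cut of degree $O(n\sqrt{R/\varepsilon}\,\log(2R/\varepsilon))$ has error at most $\varepsilon$.*

*Proof.* For part 1, scale so that $R=1$. Let $T_\nu$ be the Chebyshev polynomial of degree $\nu$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=T_\nu(1+2t)^2$. This polynomial has degree $2\nu+2$, is convex and nonnegative on $\mathbb R$, and is at most $1/2$ on $[-1,0]$. For $t\ge\varepsilon$,
$$\psi(t)\ge\frac{\varepsilon^2}{8}T_\nu(1+\varepsilon)^2\ge\frac{\varepsilon^2}{32}(1+\sqrt{2\varepsilon})^{2\nu}.$$
The right side exceeds $N/2$ for some $\nu=O(\varepsilon^{-1/2}\log(2N/\varepsilon))$. The required cut is $\sum_j\psi(\ell_j(x))\le N/2$.

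For part 2, take an $\varepsilon/(4R)$-net $a_1,\dots,a_N$ of the unit sphere with $N\le(1+8R/\varepsilon)^n$. Put $\ell_j(x)=\min_{x'\in\mathcal C}a_j\bullet(x-x')$. Suppose that $x$ is at distance $t>\varepsilon$ from $\mathcal C$, and choose $a_j$ closest to the direction from the nearest point of $\mathcal C$ to $x$. Then $\ell_j(x)\ge t-\varepsilon(R+t)/(4R)>\varepsilon/2$. Now apply part 1 with $\varepsilon/2$. □

## 3. Polynomials bounded above a parabola

We will study the difference between a cut and its tangent plane. Validity bounds this difference only on $\mathcal C$. The next two lemmas turn that bound into control of derivatives at boundary points of $\mathcal C$. The first is a weighted form of Bernstein's classical growth estimate, and is proved in the same way.

LEMMA 3.1. *Let $\rho>0$. Let $P$ be a complex polynomial of degree at most $\nu$ with $|P(\xi)|\le\rho^2+\xi^2$ on $[-1,1]$. Then, for every complex $\xi$,*
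$$|P(\xi)|\le(\rho+2|\xi|)^2(1+2|\xi|)^\nu .$$

*Proof.* Write $\xi=(w+1/w)/2$ with $0<|w|\le1$. Then $Q(w)=w^\nu P(\xi)$ is a polynomial in $w$. If $|w|=1$, then $\xi\in[-1,1]$ and
$$|1+\rho+w^2|^2=\rho^2+4(1+\rho)\xi^2\ge|Q(w)|.$$
The polynomial $1+\rho+w^2$ has no zero in the closed unit disk. By the maximum principle, $|Q(w)|\le|1+\rho+w^2|^2$ throughout the disk. The result follows from $|1+w^2|\le2|\xi|$ and $1/|w|\le1+2|\xi|$. □

LEMMA 3.2. *There is an absolute constant $\Lambda\ge2$ with the following property. Let $G(\xi,t)$ be a real polynomial of degree at most $d$, where $d\ge1$, such that*
$$|G(\xi,t)|\le2t\qquad\text{whenever}\quad|\xi|\le1,\quad \xi^2+2d^{-2}\le t\le4.\tag{2}$$
*Then all partial derivatives of order at most three of*
$$H(X,T)\equiv d^2\,G(X/d,\;T/d^2)$$
*are bounded in absolute value by $\Lambda$ on $[-1,1]^2$.*

*Proof.* Put $\rho=1/d$ and $P(\xi,\zeta)=G(\xi,\xi^2+\zeta^2+2\rho^2)$. This polynomial has degree at most $2d$ in each variable. On $[-1,1]^2$,
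$$|P|\le2(\xi^2+\zeta^2+2\rho^2)\le4\rho^{-2}(\rho^2+\xi^2)(\rho^2+\zeta^2).$$
Apply Lemma 3.1 in $\xi$ for each real $\zeta$, and then in $\zeta$ for each complex $\xi$. This gives $|P|\le4\cdot7^4\exp(24)\,\rho^2$ for all complex $\xi,\zeta$ of modulus at most $3\rho$.

If $\xi,t$ are complex with $|\xi|\le2\rho$ and $|t|\le2\rho^2$, then $t=\xi^2+\zeta^2+2\rho^2$ for some $\zeta$ with $|\zeta|\le3\rho$. Hence $|H|\le4\cdot7^4\exp(24)$ on the complex polydisk of radius 2. Cauchy's estimates complete the proof. □

The constant $\Lambda$ is fixed from now on.

## 4. Cuts for an on/off constraint: an example

Call $f$ *coefficientwise convex* if, when its Hessian is expanded in monomials, every coefficient matrix is positive semidefinite. Up to the direction of the inequality, this is the condition that defines the projection cone in [15, Proposition 4.1]. Every convex quadratic satisfies it.

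Let $k\ge2$, $p=1$ and $Y=[0,4]^k$, and consider the constraint
$$\|y-2z\mathbf 1\|\le\min\{2z,1\}.\tag{3}$$
It forces $y=0$ when $z=0$, and it places $y$ in a unit ball when $z=1$. On/off sets of this kind are the basic case of the perspective reformulation [10]. The integer hull is the cone
$$\mathcal C=\{(y,z)\mid\|y-2z\mathbf 1\|\le z\le1\}.$$

Suppose that a cut is nearly tight at the middle of a boundary segment through the apex. By convexity it is nearly tight along the whole segment. We will see that its gradient at the apex then nearly determines the segment.

THEOREM 4.1. *For the problem (3) and $0<\varepsilon\le1/(8\sqrt k)$, the following hold.*

1. *$m_d(\varepsilon)=\Omega((d\sqrt\varepsilon)^{-(k-1)})$ for every $d\ge1$.*
2. *Every family of coefficientwise convex cuts, of arbitrary degrees, with error at most $\varepsilon$ has $\Omega(\varepsilon^{-(k-1)/2})$ members.*

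*Proof.* Put $\eta=4\sqrt k\,\varepsilon\le1/2$. Let $\Delta=d$ in part 1 and $\Delta=1$ in part 2. For $e\in\mathbb R^k$ let $v_e=(2\cdot\mathbf 1+e,\,1)$.

If $\|e\|=1$, then the point $x_e=v_e/2+\eta(e,0)$ lies in $C$. It violates the valid inequality $e\bullet(y-2z\mathbf 1)\le z$ by $\eta$. The normal of this inequality has length less than $4\sqrt k$, so $x_e$ must be cut off. In particular at least one cut is needed. We may therefore assume that $\Delta\sqrt\eta$ is smaller than any prescribed constant depending on $k$.

Let $f$ be a cut with $f(x_e)>0$. Let $\ell$ be its tangent affine function at $x_e$, and put $D=f-\ell$. Then $D\ge0$ on $B$, and $\ell\le f\le0$ on $\mathcal C$. Since $\ell(v_e/2)\le0<\ell(x_e)$, the vector $b=\nabla_y\ell$ is nonzero. Scale $f$ so that $\|b\|=1$.

Now $\ell(v_e/2)\ge-\eta$. Both $\ell(0)$ and $\ell(v_e)$ are nonpositive, so both are at least $-2\eta$. From $0\ge\ell(v_b)=\ell(v_e)+\|b-e\|^2/2$ we obtain $\|b-e\|\le2\sqrt\eta$. A point $(y,z)\in\mathcal C$ differs from $zv_e$ only in $y$, and by at most $2z$. Hence
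$$D(0),\,D(v_e)\le2\eta,\qquad 0\le D\le2\eta+2z\quad\text{on }\mathcal C.\tag{4}$$

The point $v_0/2$ is interior to $\mathcal C$. Choose $\beta\in(0,1/8]$, depending only on $k$, so that $v_0/2\pm4\beta\mathbf e_j\in\mathcal C$ for $j=1,\dots,k+1$. Put
$$H_j(X)=\Delta^2D(\beta X\mathbf e_j/\Delta^2).$$
We claim that $H_j''\le\Lambda$ on $[0,1]$.

In part 1, let $G(\xi,t)=D(tv_0/8+\beta\xi\mathbf e_j/d)$. In the region in (2) we have $|\xi|/d\le t$, so the argument of $D$ is $t/4$ times a point of $\mathcal C$. By (4), $0\le G\le2\eta+t/2\le2t$ there. The claim follows from Lemma 3.2.

In part 2, the polynomial $\partial_j^2D=\partial_j^2f$ has nonnegative coefficients. It is therefore nondecreasing in every variable on $B$. On the segment from $v_0/2$ to $v_0/2+4\beta\mathbf e_j$ we have $0\le D\le3$, so $\partial_j^2D\le6/(2\beta)^2$ at some point of this segment. That point dominates $\beta X\mathbf e_j$ coordinatewise. Hence $H_j''\le3/2$, and the claim holds.

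Take $X=\Delta\sqrt\eta$. By the claim and (4),
$$0\le H_j(X)\le2X^2+\beta X\,\partial_jD(0)+\Lambda X^2/2.$$
Thus $\partial_jD(0)\ge-O(\Delta\sqrt\eta)$ for every $j$. Convexity gives $\nabla D(0)\bullet v_e\le D(v_e)-D(0)\le2\eta$, and all entries of $v_e$ lie in $[1,3]$. It follows that $\|\nabla D(0)\|=O(\Delta\sqrt\eta)$, and so
$$\|\nabla_yf(0)-e\|=O(\Delta\sqrt\varepsilon).$$

The direction of $\nabla_yf(0)$ depends neither on $e$ nor on the scaling of $f$. Each cut therefore removes $x_e$ only for $e$ in one spherical cap of radius $O(\Delta\sqrt\varepsilon)$. Covering the unit sphere of $\mathbb R^k$ takes $\Omega((\Delta\sqrt\varepsilon)^{-(k-1)})$ such caps. □

By Proposition 2.1, the bound in part 2 is attained by linear cuts up to a constant factor. The bound in part 1 still decreases with $d$. The next two sections remove this decrease by repeating the argument at several scales, one for each binary variable.

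## 5. A family of linear problems

Let $q=k-1\ge1$. Write $y=(u,s)\in\mathbb R^q\times\mathbb R$, and take $U=[-1,2]^q$ and $Y=U\times[-8q,8q]$.

### 5.1. POLYHEDRAL PARABOLOIDS

For a power of two $r\le1$, define the grid $A_r=\{0,r,2r,\dots,1\}^q$, and let
$$\phi_r(u)=\max_{a\in A_r}\Big(a\bullet u-\tfrac12\|a\|^2\Big),\qquad K_r=\{(u,s)\in Y\mid s\ge\phi_r(u)\}.$$
The maximum is attained at the grid points nearest to $u$. We have $0\le\phi_r(u)\le\frac12\|u\|^2\le2q$ on $U$, and
$$\phi_r(a+\xi)=\tfrac12\|a\|^2+a\bullet\xi\qquad(a\in A_r,\ \|\xi\|\le r/2).\tag{5}$$

An *$r$-cell* is a closed cube of side $r$ with corners in $A_r$. The subdifferential of $\phi_r$ at the center $v$ of an $r$-cell is that cell. Let
$$h_r(a)=\max\{a\bullet u-s\mid(u,s)\in K_r\}.$$
For $a$ in the cell with center $v$, it follows that
$$h_r(a)=a\bullet v-\phi_r(v)=\tfrac12\|a\|^2-\tfrac12\|a-v\|^2+qr^2/8.\tag{6}$$
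So $h_r$ is affine on each $r$-cell. On $[0,1]^q$ the difference $h_r(a)-\frac12\|a\|^2$ lies in $[0,qr^2/8]$, and it vanishes on $A_r$.

The function $\phi_r$ is a sum of univariate functions, whose slope at any point is the nearest grid value. For $a$ and $v$ as in (6), the slope at $v_j+t$ differs from $a_j$ by at most $|t|+r$. Integrating in each coordinate gives, for every unit vector $e\in\mathbb R^q$,
$$\phi_r(v+\theta e)\le\phi_r(v)+\theta\,a\bullet e+\tfrac12\theta^2+\sqrt q\,r|\theta|.\tag{7}$$

### 5.2. THE PROBLEM AND ITS INTEGER HULL

Choose powers of two
$$1=r_1\ge r_2\ge\dots\ge r_p\ge r_0\equiv\delta,\qquad\text{with}\quad\sum_{i=1}^pr_i^4\le3.\tag{8}$$
Write $z_0=1-\sum_{i=1}^pz_i$, and consider (1) with the constraints
$$z_0\ge0,\qquad\phi_{r_i}(u)-s\le20q(1-z_i),\quad i=0,\dots,p.\tag{9}$$
These constraints form a finite linear system. The $i$th one holds on all of $Y$ when $z_i\le1/2$. Let $z^0=0$, and let $z^i$ be the $i$th coordinate vector of $\mathbb R^p$. Then the feasible set is the union of the sets $K_{r_i}\times\{z^i\}$, $i=0,\dots,p$.

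LEMMA 5.1. *The integer hull of (9) consists of the points of $B$ that satisfy $z_0\ge0$ and the $M\equiv(1+1/\delta)^q$ linear cuts*
$$a\bullet u-s\le\sum_{i=0}^pz_ih_{r_i}(a),\qquad a\in A_\delta.\tag{10}$$

*Proof.* The cuts are valid. Conversely, let $(u,s,z)\in B$ satisfy $z_0\ge0$ and (10). The section of $\mathcal C$ at $z$ is $K=\sum_iz_iK_{r_i}$. Since $K$ contains $U\times\{8q\}$, no linear function with a nonnegative coefficient of $s$ is larger at $(u,s)$ than its maximum on $K$. It remains to prove the inequality in (10) for all $a\in\mathbb R^q$.

Each $h_{r_i}$ is affine on each $\delta$-cell, so the inequality holds for $a\in[0,1]^q$. The univariate summands of $\phi_r$ have slopes in $[0,1]$. The maximum defining $h_r(a)$ is therefore attained at $u_j=2$ when $a_j\ge1$, and at $u_j=-1$ when $a_j\le0$. Consequently $a\bullet u-\sum_iz_ih_{r_i}(a)$ does not decrease when $a$ is replaced by its nearest point in $[0,1]^q$. □

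For each $a\in A_\delta$ we now define a point that must be cut off. Let $v^i$ be the center of an $r_i$-cell containing $a$, and put
$$w_0(a)=\big(a,\tfrac12\|a\|^2,z^0\big),\qquad w_i(a)=\big(v^i,\phi_{r_i}(v^i),z^i\big),\quad i=1,\dots,p.$$
These $p+1$ points are feasible and satisfy the cut (10) for $a$ with equality. Given $0<\varepsilon\le1$, let $x(a)$ be their average with its $s$-coordinate lowered by $2q\varepsilon$.

At $x(a)$ every $z_i$ equals $1/(p+1)\le1/2$, so $x(a)\in C$. This point violates (10) by $2q\varepsilon$. By (6) and (8), the normal of that cut has squared length at most $q+1+3q^2/64<4q^2$. Hence
$$\operatorname{dist}(x(a),\mathcal C)>\varepsilon.\tag{11}$$

## 6. Convex polynomial cuts for the linear problems

We say that a cut $f\le0$ *removes* $a\in A_\delta$ if $f(x(a))>0$. By (11), a family with error at most $\varepsilon$ removes every $a$. The vertices of the polytopes $K_{r_1},\dots,K_{r_p}$ will force grid points removed by the same cut to be close together. The facets of $K_\delta$ will force them to be far apart.

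Put
$$\tau=2q(p+1)\varepsilon,\qquad\lambda=d\sqrt\tau,\qquad\gamma=8\Lambda\sqrt q\,\lambda.$$
Until Theorem 6.4 we assume that
$$\Lambda\lambda\le\tfrac12,\qquad\delta\ge16\Lambda\sqrt\tau.\tag{12}$$

### 6.1. A CUT NEAR ITS CONTACT POINTS

Let $f$ be a cut of degree $d$ that removes $a$. Let $\ell$ be its tangent affine function at $x(a)$, and put $\sigma_a=-\partial_s\ell$. By convexity and validity, $\ell(w_i(a))\le f(w_i(a))\le0$. On the other hand,
$$0<(p+1)\,\ell(x(a))=\sum_{i=0}^p\ell(w_i(a))+\sigma_a\tau.$$
Therefore $\sigma_a>0$, and
$$-\sigma_a\tau\le\ell(w_i(a))\le f(w_i(a))\le0,\qquad i=0,\dots,p.\tag{13}$$

Scale $f$ so that $\sigma_a=1$, and put $b=\nabla_u\ell$ and $D=f-\ell$. By (5), the points $w_0(a)+(\xi,a\bullet\xi,0)$ with $\|\xi\|\le\delta/2$ are feasible. Since $\ell\le0$ at these points, (12) and (13) give
$$\|b-a\|\le2\tau/\delta\le\sqrt\tau.\tag{14}$$

Let $\alpha_0=1$, and let $\alpha_i=1/\max\{1,\sqrt q\,r_id\}$ for $i\ge1$. For an index $i\in\{0,\dots,p\}$ and a unit vector $e\in\mathbb R^q$, define
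$$G(\xi,t)=D\big(w_i(a)+(\alpha_i\xi e,\ \alpha_i\xi\,a\bullet e+t,\ 0)\big),\qquad H(X,T)=d^2G(X/d,T/d^2).\tag{15}$$

LEMMA 6.1. *On $[-1,1]^2$ the polynomial $H$ is nonnegative, and its partial derivatives of order at most three are bounded in absolute value by $\Lambda$. Moreover,*
$$H(0,0)\le\lambda^2,\qquad|H_X(0,0)|\le\Lambda\lambda,\qquad|H_T(0,0)|\le\Lambda\lambda.$$

*Proof.* For $|\xi|\le1$ and $-1\le t\le4$ the argument of $D$ in (15) lies in $B$, so $G\ge0$ there.

Suppose also that $t\ge\xi^2+2d^{-2}$. Then the argument of $D$ is feasible. For $i=0$ this follows from $\phi_\delta(u)\le\frac12\|u\|^2$. For $i\ge1$ it follows from (7), because
$$\tfrac12\alpha_i^2\xi^2+\sqrt q\,r_i\alpha_i|\xi|\le\tfrac12\xi^2+|\xi|/d\le t.$$
At feasible points $D\le-\ell$. Using (13), (14) and $\tau\le d^{-2}$, we obtain
$$G(\xi,t)\le\tau+|\xi|\sqrt\tau+t\le2t.$$
Lemma 3.2 now bounds the derivatives of $H$.

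By (13), $H(0,0)\le d^2\tau=\lambda^2$. Hence
$$0\le H(\pm\lambda,0)\le\lambda^2\pm\lambda H_X(0,0)+\Lambda\lambda^2/2.$$
Since $\Lambda\ge2$, this gives the bound on $H_X(0,0)$. The bound on $H_T(0,0)$ follows in the same way. □

### 6.2. TWO POINTS REMOVED BY THE SAME CUT

LEMMA 6.2. *Suppose that a cut of degree $d$ removes distinct points $a,a'\in A_\delta$, and that $w_i(a)=w_i(a')$ for some $i\ge1$. Then $\|a-a'\|\le\gamma r_i$.*

*Proof.* Write $w=w_i(a)$, and scale $f$ so that $\sigma_a=1$. By Lemma 6.1 and (12),
$$\partial_sf(w)=-1+H_T(0,0)\le-\tfrac12.$$
So the vector $\pi=-\nabla_uf(w)/\partial_sf(w)$ is defined. For a unit vector $e$, the derivative of $f=\ell+D$ at $w$ in the direction $(e,a\bullet e,0)$ is
$$\partial_sf(w)\,(a-\pi)\bullet e=(b-a)\bullet e+\frac{H_X(0,0)}{d\alpha_i}.$$
Since $\lambda/(d\alpha_i)\le\sqrt\tau+\sqrt q\,\lambda r_i$, we conclude from (14) and Lemma 6.1 that
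$$\|a-\pi\|\le2(1+\Lambda)\sqrt\tau+2\Lambda\sqrt q\,\lambda r_i\le\frac\delta4+\frac{\gamma r_i}{4}.$$
The vector $\pi$ does not depend on the scaling of $f$, so the same bound holds for $a'$. Thus $\|a-a'\|\le\delta/2+\gamma r_i/2$. The result follows because $\delta\le\|a-a'\|$. □

LEMMA 6.3. *If a cut of degree $d$ removes distinct points $a,a'\in A_\delta$, then $\|a-a'\|>1/(16\Lambda d)$.*

*Proof.* After exchanging $a$ and $a'$ if necessary, and scaling $f$, we may assume that $\sigma_{a'}\le\sigma_a=1$. Put $R=\|a'-a\|$, and use (15) with $i=0$ and $e=(a'-a)/R$. Let $X=Rd$ and $\kappa=\sqrt\tau/\delta$. Then $\kappa\le1/(16\Lambda)$ and $\lambda\le\kappa X$. Suppose, for a contradiction, that $X\le1/(16\Lambda)$.

The point $w_0(a')$ corresponds to $(\xi,t)=(R,R^2/2)$. At this point $f\ge-\tau$, by (13) for $a'$. Also $\ell\le R\sqrt\tau-R^2/2$ there, by (13) and (14) for $a$. Therefore
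$$H(X,X^2/2)\ge X^2/2-\lambda X-\lambda^2\ge X^2/3.\tag{16}$$

We now bound the same value from above. The two points corresponding to $(\xi,t)=(\pm\delta/2,0)$ are feasible by (5), and their midpoint is $w_0(a)$. So the values of $D$ at these points sum to at most $-2\ell(w_0(a))\le2\tau$. With $\theta=\delta d/2\le X/2$, this reads
$$H(\theta,0)+H(-\theta,0)\le2\lambda^2=8\kappa^2\theta^2.$$
By Taylor's theorem and $H(0,0)\ge0$, the left side is at least $\theta^2H_{XX}(0,0)-\Lambda\theta^3/3$. Hence $H_{XX}(0,0)\le8\kappa^2+\Lambda X/6$. A second Taylor expansion gives
$$H(X,0)\le\lambda^2+\Lambda\lambda X+\tfrac12H_{XX}(0,0)X^2+\tfrac16\Lambda X^3\le\big(5\kappa^2+\Lambda\kappa+\tfrac14\Lambda X\big)X^2.$$
On the segment from $(X,0)$ to $(X,X^2/2)$ we have $|H_T|\le\Lambda(\lambda+X+X^2/2)\le3\Lambda X$. Consequently
$$H(X,X^2/2)\le(5\kappa^2+\Lambda\kappa+2\Lambda X)X^2<X^2/4,$$
which contradicts (16). □

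### 6.3. THE DEGREE THRESHOLD

We now choose the mesh sizes so that the conclusion of Lemma 6.2 at one scale supplies its hypothesis at the next.

THEOREM 6.4. *For every $k\ge2$ there are constants $\Gamma,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$. Let $d$ and $p\le\log_2(1/\varepsilon)$ be positive integers such that*
$$\omega\equiv\Gamma p^{3/2}d\sqrt\varepsilon\le\tfrac12.$$
*Then there is a mixed 0–1 linear problem of the form (9), with $k$ continuous and $p$ binary variables, for which the following hold.*

1. *The integer hull is obtained exactly by adding $M=\Theta((p\varepsilon)^{-(k-1)/2})$ linear cuts.*
2. *If $\omega^{p+1}\le\sqrt\varepsilon$, then $m_d(\varepsilon)\ge M/2$. If in addition $p=1$, then $m_d(\varepsilon)=M$.*
3. *In all cases, $m_d(\varepsilon)=\Omega\big((\sqrt{p\varepsilon}+\omega^{p+1})^{-(k-1)}\big)$.*
4. *One cut of degree $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ has error at most $\varepsilon$.*

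*Proof.* Take $\Gamma=256\Lambda q^2$. Choose powers of two $\delta$, $\mu$ and $r_*$ with
$$16\Lambda\sqrt\tau\le\delta<32\Lambda\sqrt\tau,\qquad8pq\gamma\le\mu<16pq\gamma,\qquad8pq\delta\le r_*<16pq\delta,$$
and put $r_i=\max\{\mu^{i-1},r_*\}$ for $i=1,\dots,p$.

Since $\tau\le4qp\varepsilon$, we have $\mu\le\omega\le1/2$. Also $\mu\ge64\Lambda\lambda$, so (12) holds. Because $p\le\log_2(1/\varepsilon)$, we have $pr_*^4\le1$ when $\varepsilon_0$ is small, and then (8) holds. Part 1 now follows from Lemma 5.1.

Call $a\in A_\delta$ *regular* if, for $i=2,\dots,p$, every coordinate of $a$ is at distance more than $r_i/(8pq)$ from all multiples of $r_i$ in $(0,1)$. There are fewer than $1/r_i$ such multiples. Each excludes at most $1+r_i/(4pq\delta)$ grid values of a coordinate. One index $i$ and one coordinate therefore exclude a fraction of $A_\delta$ that is at most
$$\frac{\delta}{r_i}+\frac1{4pq}\le\frac3{8pq}.$$
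So at least $M/2$ points are regular. If $p=1$, all points are regular.

Suppose that one cut of degree $d$ removes distinct regular points $a$ and $a'$. We show by induction that $\|a-a'\|\le\gamma r_i$ for $i=1,\dots,p$. There is only one $r_1$-cell, so Lemma 6.2 gives the case $i=1$. For $i\ge2$, the induction hypothesis and $r_i\ge\mu r_{i-1}$ give
$$\|a-a'\|\le\gamma r_{i-1}\le r_i/(8pq).$$
By regularity, $a$ and $a'$ then lie in the same $r_i$-cell and in no other. Thus $w_i(a)=w_i(a')$, and Lemma 6.2 applies again.

Combining this with Lemma 6.3 and $\mu\ge64\Lambda d\sqrt\tau$, we get
$$2\sqrt\tau/\mu<\|a-a'\|\le\gamma r_p.\tag{17}$$

If $r_p=r_*$, then $\gamma r_p<2\mu\delta\le\delta$, and a cut removes at most one regular point. Otherwise $\gamma r_p\le\mu^p$. In that case (17) shows that a cut removes at most one regular point when $\mu^{p+1}\le\sqrt\tau$. Since $\mu\le\omega$ and $\varepsilon\le\tau$, this proves part 2.

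In general, (17) and a comparison of volumes show that a cut removes at most $(1+\mu^{p+1}/\sqrt\tau)^q$ regular points. As $M\ge(32\Lambda\sqrt\tau)^{-q}$, we obtain
$$m_d(\varepsilon)\ge\tfrac12(32\Lambda)^{-q}\big(\sqrt\tau+\omega^{p+1}\big)^{-q},$$
which is part 3.

Finally, apply part 1 of Proposition 2.2 to the $M$ cuts (10), whose slacks on $\mathcal C$ are at most $10q$. A point of $C$ that satisfies the resulting cut violates each of (10) by at most $\varepsilon$. By Lemma 5.1, replacing $s$ with $\min\{s+\varepsilon,8q\}$ moves this point into $\mathcal C$. This proves part 4. □

COROLLARY 6.5. *Fix $k\ge2$. For all sufficiently small $\varepsilon$, the problem in Theorem 6.4 satisfies*
$$M/2\le m_d(\varepsilon)\le m_1(\varepsilon)\le M$$
*in each of the following cases.*

1. *The number $p$ is fixed, and $d=\lfloor\Gamma^{-1}p^{-3/2}\varepsilon^{-p/(2p+2)}\rfloor$.*
2. *We have $p=\lfloor\log_2(1/\varepsilon)\rfloor$ and $d=\lfloor(2\Gamma)^{-1}p^{-3/2}\varepsilon^{-1/2}\rfloor$.*

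*Proof.* In the first case $\omega\le\varepsilon^{1/(2p+2)}$, which is at most $1/2$ for small $\varepsilon$. In the second case $\omega\le1/2$, and so $\omega^{p+1}\le\varepsilon$. Parts 1 and 2 of Theorem 6.4 apply in both cases. □

The exponent in the first case tends to $1/2$ as $p$ grows. By Proposition 2.2, no family of problems of fixed dimension and bounded diameter admits an exponent larger than $1/2$.

## 7. Conclusions

In the worst case, convex polynomial cuts represent the integer hull no more economically than linear cuts until their degree is a power of $1/\varepsilon$. For problems with one binary variable on the box of Section 5, Proposition 2.1 and Theorem 6.4 show that the worst-case number of cuts is $\Theta(\varepsilon^{-(k-1)/2})$ for every degree up to a constant times $\varepsilon^{-1/4}$. With logarithmically many binary variables, the number falls from at least $M/2$ to one while the degree changes by a factor of only $O(\log^{5/2}(1/\varepsilon))$.

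The bounds are asymptotic, and their constants are large. They concern approximation for all objectives at once, by cuts in the original variables that are convex on the bounding box. They do not apply to extended formulations. For example, the cone of Section 4 has a lifted polyhedral approximation of size logarithmic in $1/\varepsilon$, by the construction of Ben-Tal and Nemirovski [6]; see also the survey [5].

We have not shown that the exponent $p/(2p+2)$ is best possible for a fixed $p$. Whether it is, and whether the logarithmic gap at $\varepsilon^{-1/2}$ can be closed, are left open.
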